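# A Short Proof of the Sample Complexity of Chernoff Sampling for Active Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Chernoff sampling identifies an unknown hypothesis by repeatedly choosing the actions that would best confirm its current guess. Mukherjee, Tripathy and Nowak (2022) gave a non-asymptotic bound on its expected number of samples. We prove that bound by applying a tangent-line inequality to one potential function, a sum of two logarithms. The argument needs no division into phases, no tail estimates and no control of overshoot. It gives explicit constants, holds for every stopping threshold, and implies the original bound for all parameter values. We also show that the original threshold guarantees the advertised confidence exactly when the squared range of the observations is at most 2, and we give a threshold that is valid for every range.

## 1 Introduction

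A learner that chooses its own experiments can often test a hypothesis with fewer samples than one that does not. The rule of Chernoff (1959) is asymptotically optimal as the error probability $\delta$ tends to zero. At a fixed $\delta$ it is harder to analyze, because it samples efficiently only while its guess is right, and the guess can change many times. The main theorem on active testing of Mukherjee, Tripathy and Nowak (2022, Theorem 1), hereafter MTN, bounds the cost of these wrong guesses. Its proof takes five lemmas and a six-step argument. This paper replaces them with a one-step drift calculation.

The problem is as follows. There are $n$ actions and a set $\Theta$ of $J\ge2$ hypotheses, one of which, $\theta^*$, is true. Each use of action $i$ returns a fresh independent observation with mean $\mu_i(\theta^*)$. The learner knows the functions $\mu_i(\cdot)$ but not the distributions, and must find $\theta^*$.

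Our contributions are the following.

- We bound the expected stopping time and the error probability of Chernoff sampling at an arbitrary threshold (Theorem 1). The stopping-time bound uses only Hoeffding's lemma and concavity. MTN's bound follows with an absolute constant (Corollary 1).
- We correct one part of MTN's statement. It calls the algorithm $\delta$-PAC, which is true for their threshold when the squared range $\eta$ is at most 2, but can fail for every $\eta>2$ (Example 1). Rescaling the threshold repairs this, at a cost that we show is unavoidable.

### 1.1 Related Work

Chernoff (1959) uses exponential moments of log-likelihood ratios to bound the last time at which the guess is wrong, and then studies the samples taken after that time. Naghshvar and Javidi (2013, Proposition 2) make this approach non-asymptotic for a two-phase policy, and MTN adapt their technique to Chernoff's rule with squared errors. Recent analyses of related algorithms also split the run at a stabilization time (Vershinin et al., 2025; Lin et al., 2026). We keep Chernoff's exponential moment but never introduce this time.

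The closest method to ours treats the posterior log-odds as a submartingale with one drift below zero and another above. It goes back to Burnashev and Zigangirov (1975), and appears in Naghshvar and Javidi (2013, Theorem 3) and Naghshvar, Javidi and Wigger (2015, Lemma 8). The last of these joins the two regimes with a piecewise function and checks steps across zero by cases. It needs bounded increments, and its remainder would be of order $\eta^2/(D_0D_1)$ in the notation below. Yavas (2026) allows unbounded increments in feedback coding by decomposing the path into crossings and bounding overshoots. In contrast, we work with the odds rather than their logarithm. On that scale a single concave function covers both regimes, so crossings need no separate treatment.

The general tools are standard. Bounding a hitting time by a nonnegative function with negative drift is the method of Foster (1953). Rescaling a state-dependent drift into a constant one is the idea of variable drift analysis (Johannsen, 2010; see Lengler, 2017). Our term $\log(1+S_t)$ is the usual exponential-weights potential (Cesa-Bianchi and Lugosi, 2006). Our error bound is the classical argument of Ville (1939) and Wald (1945). What we have not found in earlier work is the two-logarithm potential and its use for this theorem.

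## 2 Active Testing

At round $t$ the learner takes action $I_t$ and observes $Y_t$. A policy is $\delta$-PAC, for $\delta\in(0,1)$, if it stops almost surely and returns a wrong hypothesis with probability at most $\delta$. Logarithms are natural. Write

$$
L_t(\theta):=\sum_{s=1}^t\big(Y_s-\mu_{I_s}(\theta)\big)^2,\qquad \Delta_t(\theta):=L_t(\theta)-L_t(\theta^*).
$$

We make the same two assumptions as MTN.

**Assumption 1.** Under every hypothesis, all observations lie in $[-\sqrt\eta/2,\sqrt\eta/2]$.

**Assumption 2.** $\mu_i(\theta)\ne\mu_i(\theta^*)$ for all $i$ and all $\theta\ne\theta^*$.

**Chernoff Sampling (CS):** For each $\theta$, fix a probability mass function on the actions

$$
\mathbf p_\theta\in\arg\max_{\mathbf p}\ \min_{\theta'\ne\theta}\ \sum_{i=1}^n p(i)\big(\mu_i(\theta')-\mu_i(\theta)\big)^2 .
$$

Let $\widehat\theta(t)$ minimize $L_t$, with ties broken at random.

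> **Algorithm 1** (CS with threshold $\beta\ge0$)
>
> 1. Draw $I_1$ at random and observe $Y_1$.
> 2. For $t=2,3,\dots$, draw $I_t\sim\mathbf p_{\widehat\theta(t-1)}$ and observe $Y_t$. If $L_t(\theta)-L_t(\widehat\theta(t))>\beta$ for all $\theta\ne\widehat\theta(t)$, stop and return $\widehat\theta(t)$.

Let $\tau$ be the stopping time. The rate at which $\mathbf p$ gathers evidence for $\theta^*$ is

$$
D(\mathbf p):=\min_{\theta\ne\theta^*}\sum_{i=1}^n p(i)\big(\mu_i(\theta)-\mu_i(\theta^*)\big)^2 .
$$

MTN's verification and exploration rates are

$$
D_0:=\max_{\mathbf p}D(\mathbf p)=D(\mathbf p_{\theta^*}),\qquad D_1:=\min_{\theta\in\Theta}D(\mathbf p_\theta).
$$

All means lie in the interval of Assumption 1, so the two assumptions give $0<D_1\le D_0\le\eta$.

**Theorem 1 (Sample Complexity at Any Threshold).** *Under Assumptions 1 and 2, for every $\beta\ge0$,*

$$
\mathbb E[\tau]\le\frac{15\,\eta\log J}{D_1}+\frac{6\beta}{D_0},
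\qquad
\mathbb P\big(\widehat\theta(\tau)\ne\theta^*\big)\le (J-1)\,e^{-2\beta/\eta}.
$$

*Proof (sketch).* Consider the odds against the truth, $S_t=\sum_{\theta\ne\theta^*}e^{-\Delta_t(\theta)/\eta}$. In expectation they lose at least a fraction $D_1/(3\eta)$ per round. When $S_t<1$ the guess is right, and the fraction improves to $D_0/(3\eta)$. When $S_t<e^{-\beta/\eta}$ the algorithm stops. We assign one logarithm to each of these two levels:

$$
V(s)=\frac2{D_1}\log(1+s)+\frac2{D_0}\log\big(1+e^{\beta/\eta}s\big).
$$

By concavity, $V(S_t)$ falls by at least $1/(3\eta)$ in expectation whenever the stopping test fails. Since $V\ge0$, the expected number of failures is at most $3\eta V(S_0)$. Appendix A.2 has the complete proof. ∎

We now recover MTN's statement. They set $\eta_0:=\min_i\min_{\theta\ne\theta'}(\mu_i(\theta)-\mu_i(\theta'))^2$, take it to be positive, and use the constant $C:=165+\eta^2/\eta_0^2$. Their threshold is $\log(C'J/\delta)$, where $C'=C$ in their main text and $C'=1+\eta^2/\eta_0^2$ in their proof. The corollary covers both.

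**Corollary 1 (MTN's Theorem 1).** *Let $\beta=\log(C'J/\delta)$ with $1\le C'\le C$. For every $\eta>0$ and $\delta\in(0,1)$,*

$$
\mathbb E[\tau]\le 33\left(\frac{\eta\log(C)\log J}{D_1}+\frac{\log(J/\delta)}{D_0}+JC^{1/\eta}\delta^{D_0/\eta^2}\right). \tag{1}
$$

*If $\eta\le2$, the algorithm is $\delta$-PAC.*

If $C$ is treated as a constant, a bound of this order is immediate from Theorem 1. The three short cases in Appendix A.3 serve only to make the factor in front absolute.

Theorem 1 also suggests a better threshold, which does not require knowing $\eta_0$. With $\beta=\frac\eta2\log(J/\delta)$, CS is $\delta$-PAC for **every** $\eta$, and

$$
\mathbb E[\tau]\le\frac{15\,\eta\log J}{D_1}+\frac{3\,\eta\log(J/\delta)}{D_0}. \tag{2}
$$

This bound has neither the factor $\log C$ nor the third term of (1). The next example shows that both the condition $\eta\le2$ in Corollary 1 and the factor $\eta$ in the last term of (2) are needed.

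**Example 1 (The threshold must scale with the range).** Take one action, two hypotheses $\theta^*,\theta'$, and $u\in(0,1)$. Observations equal $\pm\sqrt\eta/2$. The positive value has probability $(1+u)/2$ under $\theta^*$ and $(1-u)/2$ under $\theta'$. Appendix A.4 proves the following.

- **(a)** For every $\eta>2$ there is a $u$ such that, for any fixed $C'>0$, CS with threshold $\log(C'J/\delta)$ errs with probability greater than $\delta$ for all small enough $\delta$.
- **(b)** For $u=1/2$, any threshold that makes CS $\delta$-PAC forces $\tau\ge\eta\log(1/\delta)/(6D_0)$.

**Unbounded observations:** The proof of Theorem 1 uses only two consequences of Assumption 1: the noise is sub-Gaussian with variance proxy $\eta/4$, and squared differences of means are at most $\eta$. The theorem therefore holds whenever these two conditions do, including for Gaussian noise.

**High confidence:** Retuning the constants in the same proof gives $\limsup_{\beta\to\infty}\mathbb E[\tau]/\beta\le1/D_0$, which is Chernoff's asymptotic rate.

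**Proposition 1 (Leading Constant).** *Under Assumptions 1 and 2, for all $\beta\ge0$ and $\epsilon\in(0,1)$,*

$$
\mathbb E[\tau]\le 2+\frac{4\eta\log(J/\epsilon)}{\epsilon(1-\epsilon)D_1}+\frac{1+\epsilon}{1-\epsilon}\cdot\frac\beta{D_0}.
$$

The proof is in Appendix A.5.

## 3 Conclusions, Limitations, & Future Work

The exploration and verification terms in the sample complexity of CS are the initial values of the two logarithms in one potential. This gives a short proof of MTN's bound and, after rescaling the threshold, the two-term guarantee (2).

Like MTN's theorem, ours requires $D_1>0$, and it can be pessimistic when the hypothesis attaining $D_1$ is rarely guessed. We have not treated MTN's variants of CS or their separate results on regression. It would be interesting to find an equally simple potential for decaying forced exploration, where the drift depends on time.

## A Appendix

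### A.1 Probability Tools

**Hoeffding's lemma** (Hoeffding, 1963). If $\xi$ has mean zero and lies in an interval of length $\ell$, then $\mathbb E[e^{a\xi}]\le e^{a^2\ell^2/8}$ for all real $a$.

**Ville's inequality** (Ville, 1939). If $(M_t)_{t\ge0}$ is a nonnegative supermartingale, then $\mathbb P(\exists t: M_t\ge a)\le\mathbb E[M_0]/a$ for all $a>0$. We use this only for the error probability.

**Gambler's ruin** (Feller, 1968, Chapter XIV). A walk from $0$ with independent steps $+1$ and $-1$, taken with probabilities $p$ and $q=1-p$, hits $-k$ before $k$ with probability $1/(1+(p/q)^k)$. We use this only for Example 1.

### A.2 Proof of the Sample Complexity Bound (Theorem 1)

Let the sampling rule keep running after $\tau$, so that all quantities are defined for every $t$. Let $\mathcal F_t$ be the history through round $t$, including the choice of $\widehat\theta(t)$. Define

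$$
S_t:=\sum_{\theta\ne\theta^*}e^{-\Delta_t(\theta)/\eta},\qquad S_0=J-1 .
$$

Let $d_t\ge0$ be the value of $D$ at the conditional law of $I_{t+1}$ given $\mathcal F_t$. Thus $d_t=D(\mathbf p_{\widehat\theta(t)})$ for $t\ge1$.

**Step 1 (The odds contract):** Fix $\theta$, and condition on $\mathcal F_t$ and $I_{t+1}=i$. Put $g=\mu_i(\theta)-\mu_i(\theta^*)$ and $\xi=Y_{t+1}-\mu_i(\theta^*)$. Then $\Delta_{t+1}(\theta)-\Delta_t(\theta)=g^2-2g\xi$, and Hoeffding's lemma gives

$$
\mathbb E\big[e^{-\lambda(\Delta_{t+1}(\theta)-\Delta_t(\theta))}\,\big|\,\mathcal F_t,\,I_{t+1}=i\big]\le e^{-\lambda(1-\lambda\eta/2)g^2}. \tag{3}
$$

Take $\lambda=1/\eta$. Since $g^2\le\eta$ and $e^{-x}\le\frac1{1+x}\le1-\frac{2x}3$ on $[0,\frac12]$, the right side is at most $1-g^2/(3\eta)$. Average over $i$, multiply by $e^{-\Delta_t(\theta)/\eta}$, and sum over $\theta\ne\theta^*$:

$$
\mathbb E[S_{t+1}\mid\mathcal F_t]\le S_t-\frac{d_tS_t}{3\eta}. \tag{4}
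$$

**Step 2 (The potential):** Let $b=e^{-\beta/\eta}\le1$ and

$$
V(s):=\frac2{D_1}\log(1+s)+\frac2{D_0}\log\Big(1+\frac sb\Big),
\qquad\text{so that}\qquad
sV'(s)=\frac1{D_1}\cdot\frac{2s}{s+1}+\frac1{D_0}\cdot\frac{2s}{s+b}.
$$

The function $V$ is nonnegative, increasing and concave on $[0,\infty)$. We claim that

$$
d_t\,S_tV'(S_t)\ge1\qquad\text{whenever }2\le t<\tau. \tag{5}
$$

- If $S_t\ge1$, the first term of $S_tV'(S_t)$ is at least $1/D_1$, and $d_t\ge D_1$.
- If $S_t<1$, then $\Delta_t(\theta)>0$ for all $\theta\ne\theta^*$, so $\widehat\theta(t)=\theta^*$ and $d_t=D_0$. The algorithm did not stop, so $\Delta_t(\theta)\le\beta$ for some $\theta\ne\theta^*$. Hence $S_t\ge b$, and the second term is at least $1/D_0$.

**Step 3 (Telescoping):** By concavity, $V(S_{t+1})\le V(S_t)+V'(S_t)(S_{t+1}-S_t)$. With (4) and (5), this gives for all $t\ge0$

$$
\mathbb E[V(S_{t+1})\mid\mathcal F_t]\le V(S_t)-\frac{\mathbf 1\{2\le t<\tau\}}{3\eta}.
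$$

Take expectations and sum over $t$. Since $V\ge0$ and $1+(J-1)/b\le J/b$,

$$
\mathbb E[\tau]-2\le3\eta\,V(J-1)\le\frac{6\eta\log J}{D_1}+\frac{6(\beta+\eta\log J)}{D_0}.
$$

The first claim follows from $D_1\le D_0$ and $2\le3\log2\le3\eta\log J/D_1$. In particular, $\tau$ is almost surely finite.

**Step 4 (Error probability):** By (3) with $\lambda=2/\eta$, the process $M_t=\sum_{\theta\ne\theta^*}e^{-2\Delta_t(\theta)/\eta}$ is a nonnegative supermartingale with $M_0=J-1$. If CS returns $\theta\ne\theta^*$, then $\Delta_\tau(\theta)<-\beta$, so $M_\tau>e^{2\beta/\eta}$. Ville's inequality gives the second claim. ∎

### A.3 Proof of MTN's Bound (Corollary 1)

If $\eta\le2$, Theorem 1 bounds the error probability by $Je^{-\beta}\le\delta$.

Now let $\eta$ be arbitrary, and call the three terms in parentheses in (1) $A_1,A_2,A_3$. Since $\log C\ge1$, Theorem 1 gives

$$
\mathbb E[\tau]\le15A_1+6A_2+\frac{6\log C}{D_0}.
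$$

We bound $\log C/D_0$ in three cases.

- If $\eta\ge1/2$, then $3\eta\log J\ge1$, so $\log C/D_0\le3A_1$.
- If $\delta\le C^{-1/2}$, then $\log C/D_0\le2A_2$.
- Otherwise $\eta<1/2$ and $C\delta>\sqrt C$. Use $D_0\le\eta$, then $e^x\ge x$, then $\sqrt C\ge\eta/\eta_0\ge\eta/D_0$:

$$
A_3\ge(C\delta)^{1/\eta}\ge C^{1/(4\eta)}\cdot C^{1/(4\eta)}\ge\sqrt C\cdot\frac{\log C}{4\eta}\ge\frac{\log C}{4D_0}.
$$

In every case $\mathbb E[\tau]\le33A_1+18A_2+24A_3$, which implies (1). ∎

### A.4 Proof of the Claims in Example 1

The two means are $\pm u\sqrt\eta/2$. Hence $D_0=\eta u^2$ and $\Delta_t(\theta')=\eta u\,W_t$, where $W_t$ is the sum of the signs of the first $t$ observations. CS stops at the first $t\ge2$ with $|W_t|\ge k:=\lfloor\beta/(\eta u)\rfloor+1$, and it errs exactly when $W_\tau<0$.

**(a)** Let $r=\frac{1+u}{1-u}$ and $\rho=\frac{\log r}{\eta u}$. As $u\to0$ we have $\rho\to2/\eta<1$, so fix $u$ with $\rho<1$. For small $\delta$ we have $k\ge2$, and by gambler's ruin the error probability is

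$$
\frac1{1+r^k}\ge\frac{e^{-\rho\beta}}{2r}=\frac1{2r}\Big(\frac\delta{2C'}\Big)^{\rho}.
$$

Since $\rho<1$, this exceeds $\delta$ for all small enough $\delta$.

**(b)** Let $m=\max\{k,2\}$, so that $\tau\ge m$. With probability $4^{-m}$ the first $m$ observations are negative, and then CS errs. The $\delta$-PAC property therefore requires $m\ge\log(1/\delta)/\log4$. The claim follows from $D_0=\eta/4$ and $4\log4<6$. ∎

The conflict between (a) and MTN's correctness lemma (their Appendix A.2.3) is explained by their use of the inequality $2(\beta+tD_1)^2/(t\eta^2)\ge\beta+tD_1^2/\eta^2$. It fails at $t=\beta/D_1$ whenever $\eta^2>7D_1$.

### A.5 Proof of the Leading Constant (Proposition 1)

Repeat Appendix A.2 with $\lambda=\epsilon/\eta$, $S_t=\sum_{\theta\ne\theta^*}e^{-\lambda\Delta_t(\theta)}$, $b=e^{-\lambda\beta}$ and

$$
V(s)=\frac2{D_1}\log(1+s)+\frac{1+\epsilon}{D_0}\log\Big(1+\frac s{\epsilon b}\Big).
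$$

Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$ and $\lambda g^2\le\epsilon$, the right side of (3) is at most $1-\lambda(1-\epsilon)g^2$. So (4) holds with $\lambda(1-\epsilon)$ in place of $1/(3\eta)$. Inequality (5) still holds, because $(1+\epsilon)s/(s+\epsilon b)\ge1$ for $s\ge b$. Step 3 now gives

$$
\mathbb E[\tau]-2\le\frac{V(J-1)}{\lambda(1-\epsilon)}\le\frac1{\lambda(1-\epsilon)}\left(\frac{2\log J}{D_1}+\frac{(1+\epsilon)\big(\lambda\beta+\log(J/\epsilon)\big)}{D_0}\right).
$$

The proposition follows from $D_1\le D_0$ and $\epsilon<1$. ∎
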